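# A DISCRETE SEPARATION THEOREM FOR EVERY MEAN ON A FINITE SET

Claude

*Autonomous unpublished manuscript*

A *mean* on a product of finite sets is a random binary operation which acts coordinatewise and is commutative and idempotent. We prove that if an integer valued function is convex for some mean, and lies above an integer valued function concave for the same mean, then an integer valued sum of functions of one variable lies between them. When the mean chooses between intersection and union, this is Frank's discrete separation theorem.

The proof gives an integer min–max formula for sums of any number of convex functions. With the dichotomy of Thapper and Živný, it follows that every core language of integer valued cost functions on a finite set either is NP-hard or has an integral max-flow min-cut theorem.

We also derive a partition theorem for multimatroids and an integer min–max formula for facility location on orientable modular graphs. All functions take finite values. The proof uses Brouwer's theorem and does not give a polynomial algorithm.

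## 0. Introduction

Frank [7] proved that an integer valued modular function can be placed between an integer valued supermodular function $r$ and an integer valued submodular function $b\geqslant r$. He pointed out that a real separator exists by ordinary convexity, so that the substance of the theorem is its integrality. The matroid intersection theorem is one consequence.

The real statement has since found its natural limits. Kolmogorov, Thapper and Živný [14] determined the classes of functions on a finite set for which the basic linear programming relaxation of a sum is exact. In dual form, exactness says that the minimum can be certified by transferring real functions of one variable between the terms. Thapper and Živný [19] showed that, for finite values, all other classes are NP-hard. After passing to a core, the good classes are those which are convex for a mean. They include the submodular functions on arbitrary finite lattices, the $k$-submodular functions [11] and the skew bisubmodular functions [12].

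The purpose of this paper is to show that Frank's integrality holds wherever there is a mean. No further assumption on the mean is needed. In particular its probabilities are arbitrary, and no order, metric or unimodular system is given.

The earlier integer theorems known to us concern particular classes. Examples are L- and M-convex functions [17], an integrally convex function paired with a separable one [18], and min–max formulas for a single function on a product of diamonds [15] or for a single $k$-submodular function [8]. For unrestricted sums, fractional transfers can be stronger than integer ones [3], and optimizing over integer transfers is NP-hard [4].

Our method is to remove values from the domains of the variables. Each function sees the removals in its own order. We arrange these orders so that they have few ties, and then an integer certificate for the smaller problem extends to the larger one. A fixed point argument gives either a profitable schedule of removals or a schedule in which no removal gains anything. In the second case the mean allows us to reverse the schedule and obtain a profitable one.

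Several ingredients come from elsewhere. Removing one dominated value is dead-end elimination [9]. The rounding resembles that of Lenstra, Shmoys and Tardos [16]. The polyhedral argument of Lemma 6 follows [19]. The passage from a connected relation to one with a centre is modelled on the proof of the absorption theorem of Barto and Kozik [1].

## 1. Preliminaries

Let $D_1,\ldots,D_n$ be disjoint non-empty finite sets and let $D=D_1\times\cdots\times D_n$. The elements of the sets $D_i$ are called *labels*. A function $m$ on the labels defines the *separable* function $m(x)=\sum_i m(x_i)$ on $D$. The product of all factors except $D_i$ is denoted by $D_{-i}$. For $a\in D_i$ and $y\in D_{-i}$ we write $(a,y)$ for the corresponding point of $D$.

A *mean* is a random tuple $g=(g_1,\ldots,g_n)$ of operations $g_i:D_i^2\to D_i$ with
$$g_i(a,a')=g_i(a',a),\qquad g_i(a,a)=a .$$
The $g_i$ may depend on each other in any way. Outcomes of probability zero are discarded. For $x,y\in D$ the point $g(x,y)$ is formed coordinatewise. Set
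$$\partial f(x,y)=f(x)+f(y)-2\,\mathbb E f(g(x,y)).$$
A function $f:D\to\mathbb R$ is *convex* if $\partial f\geqslant0$, and *concave* if $-f$ is convex. For example, if the $D_i$ are lattices and $g$ is the meet or the join of $D$ with probability $\frac12$ each, then convex means submodular.

The induction requires a wider notion. Functions $f_1,\ldots,f_q$ are *jointly convex* if there are a mean and functions $\kappa_{ji}:D_i^2\to\mathbb R$ such that
$$\partial f_j(x,y)\geqslant\sum_i\kappa_{ji}(x_i,y_i),\qquad \sum_j\kappa_{ji}=0,\qquad \kappa_{ji}(a,a)=0 .\tag{1}$$
This holds whenever the functions $f_j-u_j$ are convex for one mean, where the $u_j$ are real functions on the labels with sum zero.

**Theorem 1.** *Let $f_1,\ldots,f_q:D\to\mathbb Z$ be jointly convex. Then*
$$\min_{x\in D}\sum_j f_j(x)=\max\sum_j\min_{x\in D}\bigl(f_j(x)-m_j(x)\bigr),\tag{2}$$
*where the maximum is over integer valued functions $m_1,\ldots,m_q$ on the labels with $m_1+\cdots+m_q=0$.*

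The inequality $\geqslant$ is obvious, even for real $m_j$. A system $(m_j)$ with sum zero which attains the left-hand side is called a *certificate*. The theorem is trivial if $q=1$ or $|D|=1$. In Sections 2–6 we assume $q\geqslant2$ and $|D|>1$, and we fix the functions $f_j$.

A *move from* $a\in D_i$ is a vector $v\in\mathbb R^{D_i}$ whose entries have sum zero and satisfy $v(u)\leqslant0$ for $u\neq a$. It is non-zero exactly when $v(a)>0$, and it is a *unit move* if $v(a)=1$. For any $v\in\mathbb R^{D_i}$ and $y\in D_{-i}$ put
$$f(v,y)=\sum_{u\in D_i}v(u)f(u,y).$$
For a unit move this is the expected decrease of $f$ when $a$ is replaced by $u\ne a$ with probability $-v(u)$.

## 2. Schedules

Let $Z$ be a set of labels such that every set $D_i'=D_i-Z$ is non-empty. The labels outside $Z$ are the *survivors*. Suppose each $Z_i=Z\cap D_i$ is linearly ordered. A *shuffle* is a linear order of $Z$ extending these orders. The survivors are regarded as preceding all members of $Z$.

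A *schedule* consists of these ordered sets and, for each $j=1,\ldots,q$, a *clock* $\tau_j:Z\to\mathbb R$ and a probability distribution $\mu_j$ on the shuffles along which $\tau_j$ is nondecreasing. The level sets of $\tau_j$ are the *$j$-blocks*. Blocks of different clocks are counted as different. We impose two conditions.

(S1) If two labels of the same $Z_i$ have equal times on one clock, they have equal times on all clocks.

The resulting classes of the sets $Z_i$ are called *groups*. Each group lies in exactly $q$ blocks.

(S2) Any $h$ groups together meet at least $(q-1)h$ blocks.

For $a\in Z_i$, $v\in\mathbb R^{D_i}$ and a shuffle $\sigma$, define
$$\gamma_j^\sigma(a,v)=\min\{f_j(v,y):\ y\in D_{-i},\ \text{every }y_l\text{ precedes }a\text{ in }\sigma\}.$$
Let $\gamma_j(a,v)$ be its average under $\mu_j$, and call $\gamma(a,v)=\sum_j\gamma_j(a,v)$ the *gain*. The gain is superadditive and positively homogeneous in $v$. Moreover,
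$$\gamma(a,v)\geqslant\gamma(a',v)\quad\text{if }a\text{ precedes }a'\text{ in }Z_i.\tag{3}$$

A schedule is *reducing* if $Z\neq\emptyset$ and there is a move $w_z$ from each $z\in Z$ such that

(R1) $\gamma(z,w_z)\geqslant0$;

(R2) for each $i$, no nontrivial nonnegative combination of the $w_z$, $z\in Z_i$, is zero.

**Lemma 2.** *In a reducing schedule, each $z\in Z$ has a unit move $w'_z$ with $\gamma(z,w'_z)\geqslant0$ which vanishes on the labels following $z$.*

**Proof.** We go through $Z_i$ backwards, constructing $w'_z$ as a nonnegative combination of $w_z$ and the $w_u$ with $u$ after $z$. Start with $w=w_z$. For each $u$ after $z$, beginning with the last, add $-w(u)w'_u$ to $w$. The multiplier is nonnegative, the entry at $u$ becomes zero, later entries are unchanged, and earlier entries do not increase.

The result is a move from $z$ which vanishes after $z$. It is non-zero by (R2), so it can be scaled to a unit move. Its gain at $z$ is nonnegative by superadditivity, (3) and (R1). □

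## 3. Rounding along a schedule

Fix a reducing schedule and put $D'=\prod_i D_i'$. Define a random *walk* on each $D_i$: from $z\in Z_i$ it jumps to $u\ne z$ with probability $-w'_z(u)$, and it stops at the first survivor. Every jump leads to an earlier label. By Lemma 2 we can choose numbers
$$\lambda_j(z)\leqslant\gamma_j(z,w'_z)\qquad\text{with}\qquad\sum_j\lambda_j(z)=0 .$$
The *$j$-length* of a walk is the sum of $\lambda_j(z)$ over the labels $z$ from which it jumps.

**Lemma 3.** *Let $B$ be a $j$-block, and let $x\in D$ have no label in a later $j$-block. Run independent walks from those $x_i$ which lie in $B$, until they leave $B$. If $X$ is the resulting point and $L$ is the total $j$-length, then*
$$f_j(x)\geqslant\mathbb E\,[f_j(X)+L].$$

**Proof.** Fix a shuffle $\sigma$ in the support of $\mu_j$. Make the jumps one at a time, always from the label of the current point which is last in $\sigma$. At a jump from $z$, all other labels of the point precede $z$. Hence the expected decrease of $f_j$ is at least $\gamma_j^\sigma(z,w'_z)$.

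This proves the inequality with $\gamma_j^\sigma(z,w'_z)$ in place of $\lambda_j(z)$. The joint distribution of the walks does not depend on $\sigma$, so we may average over $\sigma$. □

**Lemma 4.** (a) *The restrictions of the $f_j$ to $D'$ are jointly convex.*

(b) *Every integer certificate on $D'$ extends to an integer certificate on $D$.*

**Proof.** (a) Run a complete walk from each label $a$, independently of the other walks and of $g$. Let $\rho(a)$ be its end and $\ell_j(a)$ its expected $j$-length. Then $\sum_j\ell_j=0$. For a survivor, $\rho(a)=a$ and $\ell_j(a)=0$. Applying Lemma 3 to the $j$-blocks from last to first gives
$$f_j(x)\geqslant\mathbb E f_j(\rho(x))+\sum_i\ell_j(x_i).$$
The operations $\rho\circ g_i$ form a mean on $D'$. For this mean, (1) holds with
$$\kappa'_{ji}(a,a')=\kappa_{ji}(a,a')+2\,\mathbb E\,\ell_j(g_i(a,a')).$$

(b) By (S2) and Hall's theorem, we can give each group $q-1$ of its $q$ blocks so that no block is given twice. We say that the group *owns* these blocks.

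Extend the certificate $(m_j)$ to the groups of each $Z_i$ in increasing order. For $z$ in a group $G$, run the walk from $z$ until it leaves $G$. Let $\bar m_j(z)$ be the expectation of its $j$-length plus the value of $m_j$ at its end. We have $\sum_j\bar m_j(z)=0$.

If $G$ owns its $j$-block, set $m_j(z)=\lceil\bar m_j(z)\rceil$. For the one remaining index, define $m_j(z)$ so that the sum over all indices is zero. This value is an integer not exceeding $\bar m_j(z)$.

Let $c_j$ be the minimum of $f_j-m_j$ on $D'$.

**Claim.** *$f_j(x)-m_j(x)\geqslant c_j$ for every $x\in D$.*

**Proof.** This holds on $D'$. Otherwise we use induction on the last $j$-block $B$ containing a label of $x$. By (S1), a walk leaves $B$ exactly when it leaves its group. Thus Lemma 3 gives
$$f_j(x)-m_j(x)\geqslant\mathbb E\,[f_j(X)-m_j(X)]-\sum_{i:\,x_i\in B}\bigl(m_j(x_i)-\bar m_j(x_i)\bigr).$$
The expectation is at least $c_j$ by induction. At most one group owns $B$, and it contains at most one label of $x$. Therefore at most one term of the last sum is positive, and that term is less than 1. The left-hand side is an integer greater than $c_j-1$. □

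Finally, $\sum_jc_j=\min_{D'}\sum_jf_j\geqslant\min_D\sum_jf_j$. So the extension is a certificate. □

It remains to show that a reducing schedule always exists.

## 4. Starting schedule

Convexity is not used in this section.

**Lemma 5.** *Let $s\in D$. Either there is a reducing schedule, or there is a schedule whose survivors are exactly $s_1,\ldots,s_n$ and in which*
$$\gamma(a,v)\leqslant0\quad\text{for every }a\in Z\text{ and every move }v\text{ from }a.\tag{4}$$

**Proof.** Let $Z$ consist of all labels except the $s_i$. Put $N=|Z|$ and $d=\max_i|D_i|$. For $p\in[0,1]^Z$ and $a\in Z_i$ define
$$\tau_1(a)=p(a),\qquad \tau_j(a)=p(a)+\sum_{e=0}^{d-1}c_{jie}\,p(a)^e\quad(j\geqslant2).\tag{5}$$
Here the $M=(q-1)nd$ coefficients $c_{jie}$ are fixed numbers in $(0,1/(2Nd))$, algebraically independent over $\mathbb Q$. On each $Z_i$, every clock is a strictly increasing function of $p$, so (S1) holds.

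**Claim.** *These clocks satisfy* (S2) *for every $p$.*

**Proof.** Suppose $h$ groups meet $\beta$ blocks, and $h_i$ of the groups lie in $Z_i$. For fixed $i$ and $j\geqslant2$, these groups give $h_i$ equations (5) with distinct values of $p$. By Vandermonde's determinant, the coefficients $c_{jie}$ with $e<h_i$ are rational functions of the other coefficients of that polynomial and of the times of the $\beta$ blocks.

Hence all $M$ coefficients lie in a field generated over $\mathbb Q$ by $M-(q-1)h+\beta$ numbers. Their independence gives $\beta\geqslant(q-1)h$. □

Fix $\eta,\delta>0$. Order each $Z_i$ by $p$, breaking ties by a fixed rule. Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $[0,\delta]$. The perturbed times $\tau_j(a)+\xi_i$, $a\in Z_i$, determine a random shuffle. Denote its distribution by $\mu_j$.

Compute $\gamma$ from these distributions, and let $\Phi_a(p)$ be the maximum of $\gamma(a,v)$ over the unit moves from $a$. The set of labels of other coordinates which precede $a$ has a distribution depending continuously on $p$. So $\Phi_a$ is continuous.

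Map $p$ to the point of $[0,1]^Z$ nearest to $(p(a)+\Phi_a(p)-\eta)_{a\in Z}$. By Brouwer's theorem there is a fixed point. At this point
$$p(a)>0\ \Rightarrow\ \Phi_a\geqslant\eta,\qquad p(a)<1\ \Rightarrow\ \Phi_a\leqslant\eta .\tag{6}$$

Let $\delta$ tend to zero along a sequence for which the orders of the $Z_i$ are constant and $p,\mu_1,\ldots,\mu_q$ converge. In the limit, $\mu_j$ is supported on shuffles along which $\tau_j$ is nondecreasing, so we have a schedule. The numbers $\Phi_a$ are continuous functions of the $\mu_j$, so (6) still holds. We obtain such a schedule for every $\eta>0$.

*Case 1.* For some $\eta$, a label has $p(a)=1$. Among the values of $p$ together with 0, two consecutive ones differ by at least $1/N$. Let $Z^+$ be the set of labels above this gap. By (5), they come after all other labels on every clock. Restricting the schedule to $Z^+$ therefore leaves their gains unchanged.

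By (6), each $z\in Z^+$ has a move $w_z$ of positive gain. Consider a nontrivial nonnegative combination of these moves in one coordinate. By (3), it has positive gain at the earliest label involved, so it is not zero. The restricted schedule is reducing.

*Case 2.* For every $\eta$, all values of $p$ are below 1. Then $\Phi_a\leqslant\eta$ for all $a$. Let $\eta$ tend to zero along a sequence for which the orders of the $Z_i$ and the ordered partitions into blocks are constant, and the $\mu_j$ converge. The limit distributions, with the clocks of any member of the sequence, form a schedule satisfying (4). □

## 5. Guarded relations

For $v\in\mathbb R^{D_i}$ put
$$\gamma^0(v)=\sum_j\min_{y\in D_{-i}}f_j(v,y).$$
If a non-zero move $v$ from $a$ has $\gamma^0(v)\geqslant0$, then $Z=\{a\}$ gives a reducing schedule. Throughout this section we therefore assume
$$\gamma^0(v)<0\quad\text{for every non-zero move }v.\tag{7}$$

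Two distinct labels $a,a'\in D_i$ form an *edge* if $g_i(a,a')$ equals each of them with probability $\frac12$. In that case $\partial f_j((a,y),(a',y))=0$. By (1), the numbers $\kappa_{ji}(a,a')$ are nonpositive and have sum zero. Thus every $\kappa_{ji}$ vanishes on edges.

**Lemma 6.** *The edges form a connected graph on each $D_i$.*

**Proof.** Associate with $a\in D_i$ the vector $P_a$ whose entries are the sums $\sum_jf_j(a,y^j)$, indexed by all choices of $y^1,\ldots,y^q\in D_{-i}$. Adding the inequalities (1), we get
$$P_a+P_{a'}\geqslant2\,\mathbb E\,P_{g_i(a,a')}.\tag{8}$$

Let $P$ be the sum of the nonnegative orthant and the convex hull of these vectors. By (7), no $P_a$ is entrywise at least a convex combination of the vectors of the other labels. Hence the $P_a$ are distinct and are exactly the vertices of $P$. The vertices and bounded one-dimensional faces of a pointed polyhedron form a connected graph.

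Let $[P_a,P_{a'}]$ be such a face. It is the set of minimizers of a linear function with nonnegative coefficients. Applying this function to (8) shows that $g_i(a,a')$ is always $a$ or $a'$. If it is $a$ with probability $\alpha$, then (8) reads $(1-2\alpha)(P_a-P_{a'})\geqslant0$. The two vectors are incomparable, so $\alpha=\frac12$. □

A *$k$-ary relation* is a family $Q=(Q_i)$, where $Q_i\subseteq D_i^k$ contains all constant tuples. It is *full* if $Q_i=D_i^k$ for every $i$. Inverses and compositions of binary relations are taken in each coordinate. Points $y^1,\ldots,y^k\in D_{-i}$ are *$Q$-related* if $(y^1_l,\ldots,y^k_l)\in Q_l$ for every $l\ne i$.

We call $Q$ *guarded* if, for every $i$ and every tuple $(a_1,\ldots,a_k)\in D_i^k-Q_i$, there are moves $v^h$ from $a_h$, not all zero, such that
$$\sum_j\min\Bigl\{\sum_hf_j(v^h,y^h):\ y^1,\ldots,y^k\text{ are }Q\text{-related}\Bigr\}\geqslant0 .\tag{9}$$
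These moves form a *guard* of the tuple. Equal points are always related, so (7) implies that every guard has at least two non-zero moves.

**Lemma 7.** *If $R^1,\ldots,R^k$ are guarded binary relations, then so is the $k$-ary relation*
$$Q_i=\{(a_1,\ldots,a_k):\ \text{some }u\in D_i\text{ has }(a_h,u)\in R_i^h\text{ for all }h\}.$$
*In particular, a composition of guarded binary relations is guarded.*

**Proof.** Let $(a_1,\ldots,a_k)\notin Q_i$. For each $u\in D_i$ choose $h(u)$ with $(a_{h(u)},u)\notin R_i^{h(u)}$, and let $(v_u,w_u)$ be a guard of this pair. The vectors $-w_u$ are the rows of the generator of a finite Markov chain. A stationary distribution $\pi$ satisfies $\sum_u\pi_uw_u=0$.

Put $v^h=\sum(\pi_uv_u:\ h(u)=h)$. This is a move from $a_h$. The $v^h$ are not all zero, because every $v_u$ is non-zero.

Let $y^1,\ldots,y^k$ be $Q$-related. Choose $y\in D_{-i}$ so that $y^h,y$ are $R^h$-related for all $h$. Then
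$$\sum_hf_j(v^h,y^h)=\sum_u\pi_u\bigl(f_j(v_u,y^{h(u)})+f_j(w_u,y)\bigr).$$
The bracket is at least the $j$th minimum in (9) for the guard $(v_u,w_u)$. Minimizing and summing over $j$ proves (9) for $Q$.

The inverse of a guarded relation is clearly guarded. So the last assertion follows from the case $k=2$. □

Fix one outcome $g^0$ of the mean. Orient each edge of $D_i$ as an *arrow* $aa'$, where $g_i^0(a,a')=a$. Let $R_i^0$ consist of the pairs $(a,z)$ such that $z$ can be reached from $a$ by zero or more arrows.

**Lemma 8.** *$R^0$ is guarded and is not full.*

**Proof.** For an arrow $e=cc'$ of $D_l$, let $A$ be the event $g_l(c,c')=c$. It contains $g^0$ and has probability $\frac12$. Define
$$R^e_i=\{(a,z):\ g_i(a,z)=a\text{ on }A\text{ and }g_i(a,z)=z\text{ off }A\}.$$
This relation contains $e$, and consists of constant pairs and arrows.

Suppose $(a,z)\notin R_i^e$. Let $v$ be the unit vector of $a$ minus the conditional distribution of $g_i(a,z)$ on $A$. Let $w$ be the unit vector of $z$ minus its conditional distribution off $A$. These moves are not both zero.

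If $y,y'$ are $R^e$-related, the mean sends them to $y$ on $A$ and to $y'$ off $A$. Since $\kappa$ vanishes on edges, (1) gives
$$f_j(v,y)+f_j(w,y')=\partial f_j((a,y),(z,y'))\geqslant\kappa_{ji}(a,z).$$
The right-hand sides have sum zero, so $R^e$ is guarded. The relation $R^0$ is a finite composition of relations $R^e$, and is guarded by Lemma 7.

Next take arrows $aa'$ in $D_i$ and $cc'$ in $D_l$, where $l\neq i$. Fix the remaining coordinates and write
$$S=f_j(a,c)+f_j(a',c'),\qquad T=f_j(a,c')+f_j(a',c).$$
By commutativity, the outcome $g^0$ sends the two points of $T$ to $(a,c)$. So the mean sends them to $(a,c)$ with some probability $\beta>0$. Both marginals are uniform. Hence $(a',c')$ also has probability $\beta$, and the other two points have probability $\frac12-\beta$ each. Now (1) gives $T\geqslant2\beta S+(1-2\beta)T$, that is, $T\geqslant S$.

Consequently $f_j(a',y)-f_j(a,y)$ does not increase when a coordinate of $y$ advances along an arrow. If $R^0$ were full, this difference would be independent of $y$ for every $j$. One of the two opposite unit moves between $a$ and $a'$ would then contradict (7). □

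**Lemma 9.** *There are $k\geqslant2$, points $s,t\in D$, and a guarded $k$-ary relation $Q$ which is not full, such that*

(C) *$Q_i$ contains every tuple having $s_i$ in one of its first $k-1$ places, and every tuple having $t_i$ in its last place.*

*For such a relation, all moves of every guard are non-zero.*

**Proof.** Let $R$ be maximal among the guarded binary relations which contain $R^0$ and are not full. The relation $R\circ R^{-1}$ is guarded and contains both $R$ and $R^{-1}$. If it were not full, it would equal $R$. Then each $R_i$ would be an equivalence relation containing all arrows, contrary to Lemma 6 and the choice of $R$.

So any two labels of $D_i$ have a common successor under $R_i$. In the same way they have a common predecessor.

*Case 1.* For every $i$, the whole of $D_i$ has a common predecessor $s_i$ and a common successor $t_i$. Take $Q=R$.

*Case 2.* Otherwise, replacing $R$ by $R^{-1}$ if necessary, some $D_i$ has no common successor. Let $o$ minimize $\sum_jf_j$. Choose the least $k$ such that, for some $i$, there are labels $a_1,\ldots,a_k\in D_i$ for which $o_i,a_1,\ldots,a_k$ have no common successor. Then $k\geqslant2$. Put
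$$Q_i=\{(a_1,\ldots,a_k):\ o_i,a_1,\ldots,a_k\text{ have a common successor}\}.$$
This relation is not full. By the choice of $k$, it satisfies (C) with $s=t=o$.

By Lemma 7, the $(k+1)$-ary relation of having a common successor is guarded. For a tuple outside $Q_i$, take a guard $v^0,v^1,\ldots,v^k$ of $(o_i,a_1,\ldots,a_k)$. The moves $v^1,\ldots,v^k$ are not all zero. In (9), restrict $y^0$ to be $o_{-i}$, which cannot decrease the minima. The choice of $o$ gives $\sum_jf_j(v^0,o_{-i})\leqslant0$, so this term may be dropped. What remains is (9) for $Q$.

For the last assertion, suppose a guard has $v^h=0$. Fix $y^h=s_{-i}$ if $h<k$, and $y^h=t_{-i}$ if $h=k$. By (C) the other points in (9) are then unrestricted. This gives $\gamma^0(v^1)+\cdots+\gamma^0(v^k)\geqslant0$, contrary to (7). □

## 6. Reversal and proof

**Lemma 10.** *There is a reducing schedule.*

**Proof.** We may assume (7). Take $Q,s,t$ from Lemma 9. By Lemma 5, we may also assume that there is a schedule with survivors $s_1,\ldots,s_n$ which satisfies (4). We construct a second schedule from it.

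Let $Z_i^*$ be the set of last entries of the tuples outside $Q_i$. The union $Z^*$ of these sets is non-empty, and $t_i\notin Z^*_i$.

For $z\in Z_i^*$ consider the tuples $(a_1,\ldots,a_{k-1},z)\notin Q_i$. By (C), their entries $a_h$ lie in the ordered set $Z_i$. Choose a tuple in which the latest of the $a_h$ is as early as possible, and call this label $c(z)$. Let $v_z^1,\ldots,v_z^{k-1},w_z$ be a guard of the chosen tuple.

For a shuffle $\sigma$, order $Z^*$ by the reverse of the order of the labels $c(z)$ in $\sigma$. Labels with the same $c(z)$ are ordered by a fixed rule. Call the result $\sigma^*$. It induces on each $Z_i^*$ an order independent of $\sigma$.

Put $\tau_j^*(z)=-\tau_j(c(z))$, and let $\mu_j^*$ be the distribution of $\sigma^*$ under $\mu_j$. Distinct new groups correspond to distinct old groups, with their times negated. So (S1) and (S2) hold, and we have a schedule. Denote its gains by $\gamma^*$.

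Fix $z\in Z_i^*$ and its chosen tuple $(a_1,\ldots,a_{k-1},z)$.

**Claim.** *Let $y^1,\ldots,y^k\in D_{-i}$. Suppose that the labels of $y^h$ precede $a_h$ in $\sigma$ for each $h<k$, and that the labels of $y^k$ precede $z$ in $\sigma^*$. Then these points are $Q$-related.*

**Proof.** Suppose $(y_l^1,\ldots,y_l^k)\notin Q_l$. Then $y_l^k\in Z_l^*$. The other $k-1$ entries precede $c(z)$ in $\sigma$, and hence so does $c(y_l^k)$. This means that $y_l^k$ follows $z$ in $\sigma^*$, a contradiction. □

By the claim, for each $j$ and $\sigma$ the number
$$\gamma_j^{\sigma^*}(z,w_z)+\sum_{h<k}\gamma_j^\sigma(a_h,v_z^h)$$
is at least the $j$th minimum in (9). Average under $\mu_j$ and sum over $j$. Together with (4), this gives
$$\gamma^*(z,w_z)\geqslant-\sum_{h<k}\gamma(a_h,v_z^h)\geqslant0,$$
which is (R1).

To verify (R2), put $y^k=t_{-i}$ in (9). The other points are then unrestricted. By (7) and the last assertion of Lemma 9,
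$$\sum_jf_j(w_z,t_{-i})\geqslant-\sum_{h<k}\gamma^0(v_z^h)>0 .$$
Thus one linear function is positive on all the $w_z$, $z\in Z_i^*$, and (R2) follows. □

**Proof of Theorem 1.** We use induction on the number of labels. If $|D|>1$, Lemma 10 gives a reducing schedule. By Lemma 4(a) and the induction hypothesis, there is an integer certificate on its survivors. By Lemma 4(b), it extends to $D$. □

## 7. A discrete separation theorem

**Separation Theorem.** *Let $r,b:D\to\mathbb Z$ satisfy $r\leqslant b$. Suppose that $b$ is convex and $r$ is concave for the same mean. Then there is an integer valued separable function $m$ with $r\leqslant m\leqslant b$. The same conclusion holds if $b-u$ is convex and $r-u$ is concave for some real separable function $u$.*

**Proof.** The functions $b$ and $-r$ are jointly convex. Theorem 1 gives an integer separable $m_1$ with
$$\min(b-m_1)+\min(m_1-r)=\min(b-r)\geqslant0.$$
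Take $m=m_1+\min(b-m_1)$. □

On $\{0,1\}^n$ the separable functions are the modular ones, and we recover Frank's theorem for the family of all subsets.

**Remark.** In general the separator cannot be required to be both convex and concave. Let $D$ be the five-element lattice with atoms $a_1,a_2,a_3$. Let $r$ be the indicator of $x\geqslant a_1$, and $b$ the indicator of $x\not\leqslant a_2$. Then $r$ is supermodular, $b$ is submodular and $r\leqslant b$. A separator has $m(a_1)=1$ and $m(a_2)=0$, whereas a modular function is constant on the atoms.

**Remark.** The condition $g_i(a,a)=a$ cannot be omitted, even when a real separator exists. On $\{0,1,2\}^3$ put
$$u(x)=\tfrac12(x_1+x_2+x_3),\qquad b=\lceil u\rceil,\qquad r=\lfloor u\rfloor.$$
Let $g_i(a,a')=g_i(a',a)$ be 2 with probability $(a+a')/4$, and 0 otherwise. Then $\partial b\geqslant0\geqslant\partial r$. For a separator, the three increments from label 0 to label 1 have pairwise sums equal to 1. So each of them is $\frac12$.

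## 8. Valued constraints

Let $A$ be a finite set. A *language* $\Gamma$ is a set of functions $A^k\to\mathbb Z$, where $k$ may vary. An *instance* is a finite sum of *terms*. Each term is a member of $\Gamma$ whose arguments are variables or constants from $A$.

The language is a *core* if, for each $a\in A$, some instance without constants uses the value $a$ in every optimal solution. Every language can be restricted to a subset of $A$ on which it is a core, without changing the optimum of any instance without constants [19].

A *flow* for an instance is a certificate in which the function $m_j$ of each term involves only the variables of that term. By linear programming duality, a real flow exists exactly when the basic relaxation of the instance is exact. For a minimum cut problem, the flows in this sense correspond to maximum flows.

We use the following result of Thapper and Živný [19]. *For a core $\Gamma$, one of two alternatives holds.*

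(i) *All members of $\Gamma$ are convex for one random commutative idempotent operation on $A$, applied in every coordinate.*

(ii) *Minimizing some instance over all but two of its variables gives a function $h$ whose minimizers are exactly $(a,a')$ and $(a',a)$, for some $a\ne a'$. In this case minimization over $\Gamma$ is NP-hard.*

**Theorem 11.** *For a core language $\Gamma$ of integer valued functions on a finite set, the following are equivalent:*

(a) *alternative* (i) *holds;*

(b) *every instance has an integer flow;*

(c) *every instance has a real flow.*

*If they fail, minimization over $\Gamma$ is NP-hard.*

**Proof.** (a)→(b). Discard variables which occur in no term. Theorem 1 gives an integer certificate. Suppose that $x_i$ does not occur in the term $f_j$, and choose a term $f_{j'}$ in which it does.

Raise $m_j$ on $D_i$ to its maximum value there, and lower $m_{j'}$ by the same amounts. The minimum of $f_j-m_j$ is unchanged, and that of $f_{j'}-m_{j'}$ does not decrease. Now $m_j$ is constant on $D_i$. Transferring this constant to $m_{j'}$ does not change the total in (2). Repeating the step produces a flow.

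(b)→(c) is trivial.

(c)→(a). Otherwise (ii) holds. Let $h_0=\min h$, and form the instance for $h(x,y)+h(y,z)+h(z,x)$, using three copies with disjoint auxiliary variables. Its minimum exceeds $3h_0$.

Each copy has two optimal assignments, with the values $(a,a')$ and $(a',a)$ on its shared variables. Given a flow, evaluate each $f_j-m_j$ at the two assignments of its own copy, and average. The functions $m_j$ cancel in the total, since every shared variable takes $a$ and $a'$ equally often in each copy containing it. Hence $\sum_j\min(f_j-m_j)\leqslant3h_0$, a contradiction. □

Thus, unless P = NP, an integer valued core can be minimized in polynomial time exactly when it has an integral max-flow min-cut theorem.

## 9. Multimatroids

Here we use joint convexity in its wider sense. Let a finite set $V$ be partitioned into classes of size $k$. A *partial transversal* is a set meeting each class at most once. A *multimatroid* [2] is given by an integer rank function $\rho$ on the partial transversals with the following properties. On the subsets of each transversal, $\rho$ is the rank function of a matroid. Moreover,
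$$\rho(X+a)+\rho(X+a')\geqslant2\rho(X)+1$$
whenever $a\ne a'$ lie in one class which $X$ does not meet. A partial transversal $X$ is *independent* if $\rho(X)=|X|$.

**Theorem 12.** *Let $\rho_1,\ldots,\rho_q$, $q\geqslant2$, be multimatroids with the same classes. The set $V$ can be coloured with $1,\ldots,q$ so that every partial transversal of colour $j$ is independent for $\rho_j$ if and only if*
$$\rho_1(X)+\cdots+\rho_q(X)\geqslant|X|$$
*for every partial transversal $X$.*

For $k=1$ this is the matroid partition theorem [6].

**Proof.** *Necessity.* Split $X$ into its colour classes and use the monotonicity of the ranks.

*Sufficiency.* Let $D_i$ be the $i$th class together with a new label $0_i$, so that $D$ is the set of partial transversals. Take the mean which, with equal probabilities, forms the intersection, or forms the union and deletes the classes met twice. Its convex functions are the $k$-submodular ones. By [20], they are exactly the functions which are submodular on the subsets of each transversal and satisfy $f(X+a)+f(X+a')\geqslant2f(X)$ for $X,a,a'$ as above.

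It follows that $\rho_j(X)-|X|/2$ and $-|X|+q|X|/2$ are convex. Hence $f_0(X)=-|X|$ and $f_j=\rho_j$, $j=1,\ldots,q$, are jointly convex. Their sum has minimum zero, attained at $\emptyset$.

Take an integer certificate, normalized so that $m_j(0_i)=0$. Each $f_j-m_j$ is minimized at $\emptyset$, so $m_j\leqslant f_j$. In particular $m_0(a)\leqslant-1$ for each $a\in V$, and thus $m_j(a)\geqslant1$ for some $j\geqslant1$. Give $a$ such a colour. A partial transversal $X$ of colour $j$ satisfies $|X|\leqslant m_j(X)\leqslant\rho_j(X)$, and is independent. □

## 10. Facility location

Let $H$ be a finite connected graph with vertex set $A$ and distance function $d$. Let $G=(V,E)$ be a graph with $A\subseteq V$ and nonnegative integer capacities $c$. Put $D_u=\{u\}$ for $u\in A$, and $D_u=A$ otherwise. The *minimum 0-extension problem* asks for positions $x_u\in D_u$ minimizing $\sum_{uv\in E}c(uv)\,d(x_u,x_v)$.

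The graph $H$ is *modular* if, for any three vertices, some vertex lies on a shortest path between each two of them. It is *orientable* if its edges can be directed so that opposite edges of every 4-cycle are parallel. Hirai [10] proved that the problem is polynomial for orientable modular graphs, and Karzanov [13] that it is NP-hard for all others. For orientable modular $H$, the basic relaxation is exact for the language consisting of $d$ and the functions $d(\cdot,a)$; see Dvorak and Kolmogorov [5].

An *$H$-flow* assigns to each edge $uv$ of $G$ functions $\varphi_{uv}=-\varphi_{vu}$ on $A$ such that $|\varphi_{uv}(a)-\varphi_{uv}(a')|\leqslant c(uv)$ for every edge $aa'$ of $H$.

**Theorem 13.** *If $H$ is orientable and modular, the minimum cost of a 0-extension equals the maximum of*
$$\sum_{u\in V}\ \min_{a\in D_u}\ \sum_{v:\,uv\in E}\varphi_{uv}(a)\tag{10}$$
*over the integer valued $H$-flows.*

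**Proof.** Every $H$-flow satisfies $\varphi_{uv}(x_u)+\varphi_{vu}(x_v)\leqslant c(uv)\,d(x_u,x_v)$. So (10) never exceeds the minimum cost.

The language above is a core, since $a$ is the only minimizer of $d(\cdot,a)$. By [5] and Theorem 11, every edge $e=uv$ has integer functions $m_{eu}$ on $D_u$ and $m_{ev}$ on $D_v$, and an integer $\alpha_e$, with
$$m_{eu}(a)+m_{ev}(a')+\alpha_e\leqslant c(e)\,d(a,a').$$
Here the functions at each vertex have sum zero, and $\sum_e\alpha_e$ is the minimum cost.

Fix an order $u,v$ of the ends of each edge and define
$$\varphi_{uv}(a)=\min_{a'\in D_v}\bigl(c(e)\,d(a,a')-m_{ev}(a')\bigr),\qquad\varphi_{vu}=-\varphi_{uv}.$$
This is an integer $H$-flow. We have $\varphi_{uv}\geqslant m_{eu}+\alpha_e$ on $D_u$. Taking $a'=a$ shows that $\varphi_{vu}\geqslant m_{ev}$ on $D_v$. Therefore (10) is at least $\sum_e\alpha_e$. □

When $H$ is a single edge, the problem is that of finding a minimum cut, and the difference of the two values of $\varphi_{uv}$ is the flow along $uv$.

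The proof in [7] is an algorithm, while ours passes through a fixed point. We do not know whether the integer flows of Theorems 11 and 13 can always be found in polynomial time.
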